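# A replication-invariant interior-point algorithm that matches, up to logarithmic factors, every polygonal path within a constant factor of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a primal-dual algorithm for linear optimization that is based on a truncated hyperbola and has no parameter tuned to the number $n$ of variables. Fix $\gamma>1$, and assume a strictly feasible, well-centered start. Suppose that a feasible polygonal path with $T$ segments follows the relevant stretch of the central path continuously, within a factor $\gamma$ in every primal and dual coordinate. Then the algorithm, which does not know this path, stops after at most $2T$ iterations. Each iteration uses one factorization of a matrix pencil and solves $O(\log n\,(\log n+\log\log(1/\epsilon)))$ Newton systems, where $\epsilon$ is the relative accuracy. The implied constant is polynomial in $\gamma$. On every problem, the total number of Newton systems is $O(\sqrt n\log(n/\epsilon))$. The algorithm is also invariant under replication of the columns.

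## 1. Introduction

We consider the linear optimization problem and its dual,

$$
(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Both problems are assumed strictly feasible. For each $\mu>0$, exactly one feasible pair $(x,s)$ then satisfies $xs=\mu\mathbf 1$. These $\mu$-centers form a smooth curve, the central path [2]. Primal-dual methods follow it by solving *Newton systems*

$$
\bar A d_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=r, \tag{1}
$$

in which $\bar A$ is $A$ with positively rescaled columns.

A method based on a kernel function $\psi$ takes $r_i=-\psi'(v_i)$, where $v=\sqrt{xs/\mu}$. Suitable kernels give $O(\sqrt n\log n\log(n/\epsilon))$ iterations with large updates of $\mu$ [3, 4], and a different direction removes the factor $\log n$ [5]. The paper [1] obtains the first of these bounds from a barrier term $\coth^p$ with $p=\log n$.

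Two features of [1] motivate our work. Its authors observe that every kernel known to reach this bound has a parameter, which has to be chosen specially. Their experiments, on the other hand, use a fixed $p$ on problems built from many copies of one small problem, and the iteration counts hardly depend on the number of copies. Todd [6] had met a similar tension. He asked that a method behave identically when the columns are replicated, and found that the methods with the best complexity bound did not.

We therefore seek an algorithm that keeps the best worst-case bound, but whose cost is governed by the shape of the central path. The benchmark is the following. Given $\mu^0>0$ and $\epsilon>0$, put

$$
\mu(t)=\mu^0e^{-t},\qquad L=\log(2n\mu^0/\epsilon),
$$

and assume $L\ge1$. Write $(x(t),s(t))$ for the $\mu(t)$-center.

**Definition 1.1.** A *$\gamma$-polygon with $T$ segments* is a curve $(\hat x(\lambda),\hat s(\lambda))$, $0\le\lambda\le T$, of feasible pairs that is affine on each $[j-1,j]$ and has the following property. For some continuous function $t(\lambda)$ whose range contains $[0,L]$,

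$$
\frac1\gamma\le \frac{\hat x_i(\lambda)}{x_i(t(\lambda))}\le\gamma,\qquad \frac1\gamma\le \frac{\hat s_i(\lambda)}{s_i(t(\lambda))}\le\gamma\qquad\text{for all } i,\lambda. \tag{2}
$$

The polygon may use any directions and step sizes, chosen with full knowledge of the solution. Our main result, Theorem 3.6, assumes a fixed $\gamma$ and a well-centered start. It shows that the new algorithm needs at most $2T$ iterations and

$$
O\!\left(T\log^2\!\left(3+\frac{\sqrt n\,L}{T}\right)\right)
$$

Newton systems, and never more than $O(\sqrt n\,L)$ systems.

Bounds that depend on the shape of the path go back to [7, 8]. Allamigeon, Dadush, Loho, Natura and Végh [9] match every polygon in a fixed wide neighborhood up to a factor $O(n^{1.5}\log n)$. For the narrow Euclidean neighborhood, Dadush, Ma, Natura and Végh [10] obtain a constant factor. Condition (2) lies between these two settings, and to our knowledge the earlier bounds for it lose a power of $n$. The narrow benchmark can be much weaker: on two test families of [1] it is $\Omega(n^{1/4})$, whereas our algorithm takes at most four iterations.

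The comparison does not cover all wide-neighborhood methods, or methods that change the path, such as [11]. We count Newton systems and claim no new arithmetic bound for dense problems.

Several ingredients are known.

- The polarization of straight pieces of the central path comes from [9], with roots in [8].
- The hyperbola is the Chen–Harker–Kanzow–Smale smoothing function [12].
- Our inner iteration is a Peaceman–Rachford splitting [13]. Splitting and fixed-point methods for recentering also appear in [14, 15].
- Logarithmic coordinates are used in [16].
- Steps controlled by the maximum norm appear in the flow algorithms [17, 18]. The first of these modifies the barrier outside a box, as we do.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the all-one vector. Products, quotients and functions of vectors act componentwise. Arithmetic is exact, and includes square roots, exponentials and logarithms. For a constant $R\ge1$, the notation $O_R(\cdot)$ hides a factor $e^{O(R)}$.

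Section 2 introduces the truncated hyperbola and the algorithm. Section 3 contains the complexity analysis. Section 4 treats the test problems, and Section 5 concludes.

## 2. The truncated hyperbola and its properties

Fix $R\ge 1$, independently of the problem, and set

$$
a=3R+4,\qquad q=\tanh a,\qquad \eta=e^{-a}/12 .
$$

The role of the kernel is played by

$$
\phi(z)=\sqrt{1+\min\{z^2,\sinh^2a\}},\qquad z\in\mathbb R. \tag{3}
$$

This function is $q$-Lipschitz and takes values in $[1,\cosh a]$. It satisfies $\phi(\sinh w)=\cosh w$ for $|w|\le a$. Note also that $1-q\ge e^{-2a}$.

### 2.1. Some technical lemmas

Put $u(t)=\frac12\log(x(t)/s(t))$, so that

$$
x(t)=\sqrt{\mu(t)}\,e^{u(t)},\qquad s(t)=\sqrt{\mu(t)}\,e^{-u(t)}. \tag{4}
$$

We repeatedly use the identity $(x-\tilde x)^T(s-\tilde s)=0$, valid for any two feasible pairs.

**Lemma 2.1.** *For all $t$, we have $\|u'(t)\|=\sqrt n/2$.*

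*Proof.* By (4), $x'/x=u'-\frac12\mathbf 1$ and $s'/s=-u'-\frac12\mathbf 1$. The inner product of these vectors equals $n/4-\|u'\|^2$. It also equals $(x')^Ts'/\mu=0$. ∎

**Lemma 2.2.** *Let $(x,s)$ be strictly feasible. Put $v=\sqrt{xs/\mu(t)}$ and $w=\frac12\log(x/s)-u(t)$, so that $x/x(t)=ve^{w}$ and $s/s(t)=ve^{-w}$. If $\|v-\mathbf 1\|\le\frac14$, then $\|w\|\le\frac13$, and all these ratios lie in $[\frac12,2]$.*

*Proof.* Orthogonality gives $\sum_i(v_ie^{w_i}-1)(v_ie^{-w_i}-1)=0$. Hence

$$
\|v-\mathbf 1\|^2=2\sum_i v_i(\cosh w_i-1)\ge\tfrac34\|w\|^2,
$$

and $\|w\|\le\frac13$. The ratios lie between $\frac34e^{-1/3}>\frac12$ and $\frac54e^{1/3}<2$. ∎

In particular, polygons in the Euclidean neighborhood $\|v-\mathbf 1\|\le\frac14$, with $\mu=x^Ts/n$, satisfy (2) with $\gamma=2$.

### 2.2. The contraction property

Fix a target $t$ and a guess $\hat u\in\mathbb R^n$ for $u(t)$. We scale by the guess:

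$$
\bar x=\frac{xe^{-\hat u}}{\sqrt{\mu(t)}},\qquad \bar s=\frac{se^{\hat u}}{\sqrt{\mu(t)}},\qquad \bar A=A\,\mathrm{diag}(e^{\hat u}).
$$

Let $P$ be the orthogonal projector onto the range of $\bar A^T$, and let $\sigma=\max_iP_{ii}\le1$.

For every $g\in\mathbb R^n$, exactly one pair satisfies the linear equations of $(P)$ and $(D)$ together with $\frac12(\bar x+\bar s)=g$. This pair need not be nonnegative. It is obtained from any feasible pair by solving (1) with $r=2g-\bar x-\bar s$. Let $Z(g)=\frac12(\bar x-\bar s)$ be its half-difference. Since (1) has the solution $d_s=Pr$, $d_x=(I-P)r$, we get

$$
Z(g)-Z(\tilde g)=(I-2P)(g-\tilde g). \tag{5}
$$

Thus $Z$ is an isometry, and $z\mapsto Z(\phi(z))$ is a contraction with factor $q$. Denote its fixed point by $z^*$.

**Lemma 2.3.** *Let $w=u(t)-\hat u$. If $\|w\|_\infty\le a$, or if $\|z^*\|_\infty\le\sinh a$, then $z^*=\sinh w$.*

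*Proof.* The scaled center is $(e^w,e^{-w})$, so $Z(\cosh w)=\sinh w$. If $\|w\|_\infty\le a$, this says that $\sinh w$ is the fixed point.

Suppose instead that $z^*=\sinh\tilde w$ with $\|\tilde w\|_\infty\le a$. The pair belonging to $g=\phi(z^*)$ is then $(e^{\tilde w},e^{-\tilde w})$. It is positive and has product $\mathbf 1$, so it is the center. Hence $\tilde w=w$. ∎

So the guess only has to be accurate in the maximum norm. Its Euclidean error may be of order $\sqrt n$.

### 2.3. The centering procedure and the algorithm

The procedure $\mathrm{Center}(t,\hat u)$ starts from $z^0=0$ and computes $z^{j+1}=Z(\phi(z^j))$, at the cost of one Newton system per step. It stops at the first $j$ for which

$$
q^j\le\eta^2\quad\text{and}\quad \|z^{j+1}-z^j\|_\infty+2\sqrt\sigma\,\|z^{j+1}-z^j\|\le(1-q)^2\eta. \tag{6}
$$

It returns the pair $(x,s)$ whose scaled form is

$$
\bar x=\phi(z^j)+z^{j+1},\qquad \bar s=\phi(z^j)-z^{j+1}.
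$$

Let $\hat E=\operatorname{arsinh}\|z^j\|_\infty$. The call is declared *short* if $\hat E<a-2$, *long* if $\hat E>a-1$, and *good* otherwise.

**Lemma 2.4.** *Let $w=u(t)-\hat u$ and $E=\|w\|_\infty$.*

1. *The procedure solves $O_R(\log(3+\min\{\sqrt n,\|z^1\|\}))$ Newton systems.*
2. *A short call has $E<a-\frac74$, a good call has $E\ge a-\frac94$, and a long call has $E>a-\frac54$.*
3. *If the call is not long, then $(x,s)$ is strictly feasible, and the entries of $x/x(t)$ and $s/s(t)$ lie in $[\frac34,\frac54]$. Moreover, $u^+=\frac12\log(x/s)$ satisfies*

$$
\|u^+-u(t)\|_\infty\le\tfrac13,\qquad \|u^+-u(t)\|\le\tfrac12\|w\|.
$$

*Proof.* (1) By (5),

$$
\|z^2-z^1\|=\|\phi(z^1)-\phi(0)\|\le\min\{\|z^1\|,\sqrt n\cosh a\}.
$$

Each later difference is at most $q$ times the preceding one. The left side of the second test in (6) is at most $3\|z^{j+1}-z^j\|$. This gives the count.

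(2) Let $j$ be the stopping index. Put $d=z^j-z^*$, $\rho=z^{j+1}-z^j$ and $f=\phi(z^j)-\phi(z^*)$. Then $|f_i|\le q|d_i|$, and (5) gives

$$
d=-\rho+(I-2P)f .
$$

It follows that $\|d\|\le\|\rho\|/(1-q)$. Since $|(Pf)_i|\le\sqrt{P_{ii}}\,\|f\|$, it also follows that

$$
(1-q)\|d\|_\infty\le\|\rho\|_\infty+\frac{2\sqrt\sigma\,\|\rho\|}{1-q}.
$$

By (6), $\|d\|_\infty\le\eta$. Hence $E^*=\operatorname{arsinh}\|z^*\|_\infty$ differs from $\hat E$ by at most $\eta<\frac14$. By Lemma 2.3, either $E=E^*$ or both numbers exceed $a$. The three assertions follow.

(3) Here $E^*<a$, so $z^*=\sinh w$ and $\|w\|_\infty<a$. Therefore

$$
\bar x-e^{w}=f+(z^{j+1}-z^*),\qquad \bar s-e^{-w}=f-(z^{j+1}-z^*). \tag{7}
$$

Both vectors have maximum norm at most $3\eta=e^{-a}/4$. So the relative errors of $x$ and $s$ are at most $\frac14$, and $\|u^+-u(t)\|_\infty\le\frac12\log\frac53<\frac13$.

The vectors in (7) have Euclidean norm at most

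$$
2\|d\|\le2q^j\|z^*\|\le2\eta^2e^a\|w\|.
$$

Using $|\log(1+\xi)|\le\frac43|\xi|$ for $|\xi|\le\frac14$, we obtain $\|u^+-u(t)\|\le\frac83e^{2a}\eta^2\|w\|\le\frac12\|w\|$. ∎

We can now describe the algorithm. For each $i$, it guesses that one of $x_i,s_i$ stays constant while the other decreases in proportion to $\mu$. By (4), this means that $u_i$ has slope $\chi_i/2$, with $\chi_i=\pm1$. The signs are read from the preceding step. The algorithm then searches for a step at which the error of this guess is close to $a$.

> **Algorithm 1**
>
> **Input:** $\epsilon$, $\mu^0$, and a strictly feasible pair $(x^0,s^0)$.
>
> Set $t_0=0$, $h_{-1}=L$, $\chi^0=\mathbf 1$, $u^0=\frac12\log(x^0/s^0)$ and $k=0$.
>
> **While** $t_k<L$:
>
> 1. Set $h^-=0$, $h^+=\infty$ and $h=\min\{h_{k-1},L-t_k\}$.
> 2. Call $\mathrm{Center}(t_k+h,\ u^k+\frac h2\chi^k)$. If the call is good, or if it is short and $h=L-t_k$, go to step 4.
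> 3. Set $h^-=h$ if the call was short, and $h^+=h$ if it was long. If $h^+=\infty$, replace $h$ by $\min\{2h,L-t_k\}$. Otherwise replace $h$ by $(h^-+h^+)/2$. Return to step 2.
> 4. Let $(x^{k+1},s^{k+1})$ be the returned pair. Set $h_k=h$, $t_{k+1}=t_k+h$ and $u^{k+1}=\frac12\log(x^{k+1}/s^{k+1})$. Set $\chi^{k+1}=\operatorname{sign}(u^{k+1}-u^k)$, with $\operatorname{sign}0=1$. Increase $k$ by one.

An *iteration* is one pass through the while loop. In the analysis we make the customary assumption

$$
\Big\|\sqrt{x^0s^0/\mu^0}-\mathbf 1\Big\|\le\tfrac14. \tag{8}
$$

## 3. Complexity analysis

### 3.1. Computation of the step

Put $\delta_k=\|u^k-u(t_k)\|$ and

$$
E_k(h)=\big\|u(t_k+h)-u^k-\tfrac h2\chi^k\big\|_\infty .
$$

By Lemmas 2.2 and 2.4(3), we have $\delta_0\le\frac13$ and

$$
\|u^k-u(t_k)\|_\infty\le\tfrac13\quad\text{for all }k. \tag{9}
$$

By Lemma 2.1, $E_k$ is $\sqrt n$-Lipschitz, and the guess at step length $h$ has Euclidean error at most $\delta_k+\sqrt n\,h$. Lemma 2.4(3) therefore yields

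$$
\delta_{k+1}\le\tfrac12(\delta_k+\sqrt n\,h_k). \tag{10}
$$

Every iteration but the last ends with a good call. Hence

$$
t_{k+1}<L\quad\Longrightarrow\quad E_k(h_k)\ge a-\tfrac94=3R+\tfrac74. \tag{11}
$$

**Lemma 3.1.** *Let $H_k=\max\{h_{k-1},2h_k\}$. Iteration $k$ terminates after $O(\log(3+\sqrt nH_k))$ calls. Each call solves*

$$
O_R\big(\log(3+\min\{\sqrt n,\ \delta_k+\sqrt nH_k\})\big)
$$

*Newton systems.*

*Proof.* Doubling ends at the latest when $h=L-t_k$. During bisection, Lemma 2.4(2) and (9) give $E_k(h^-)<a-\frac74$ and $E_k(h^+)>a-\frac54$. Thus $h^+-h^->1/(2\sqrt n)$ throughout, and the search terminates.

The accepted value $h_k$ is at least as large as every short trial value. Consequently all trial values are at most $H_k$. Moreover $h_{k-1}\ge1/\sqrt n$: for $k=0$ because $L\ge1$, and otherwise by (9), (11) and the Lipschitz bound. So there are $O(\log(3+\sqrt nH_k))$ doublings and bisections.

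For $h>1$, the cost of a call follows directly from Lemma 2.4(1). For $h\le1$, put $\tilde w=u(t_k)-u^k-\frac h2\chi^k$. Then $\|\tilde w\|_\infty<1$ and $\|\tilde w\|\le\delta_k+\sqrt n\,h$. In the scaling of this call, the center at $t_k$ is $e^{h/2}(e^{\tilde w},e^{-\tilde w})$. Hence

$$
Z(e^{h/2}\cosh\tilde w)=e^{h/2}\sinh\tilde w .
$$

Since $Z$ is an isometry and $z^1=Z(\mathbf 1)$,

$$
\|z^1\|\le\|e^{h/2}\sinh\tilde w\|+\|e^{h/2}\cosh\tilde w-\mathbf 1\|=O(\delta_k+\sqrt n\,h).
$$

Lemma 2.4(1) completes the proof. ∎

The scaling changes with $h$, but all calls of one iteration can share a factorization.

**Lemma 3.2.** *After $O(m^2n)$ operations at the start of an iteration, each of its Newton systems, and each value of $\sigma$, costs $O(mn)$ operations.*

*Proof.* Let $A_i$ be the columns of $A$, and set

$$
M_\pm=\sum_{i:\,\chi^k_i=\pm1}e^{2u^k_i}A_iA_i^T .
$$

Then $\bar A\bar A^T=e^hM_++e^{-h}M_-$. Compute a Cholesky factorization $M_++M_-=GG^T$. By Householder reduction, find an orthogonal $Q$ such that $S=Q^TG^{-1}M_+G^{-T}Q$ is tridiagonal. Finally, form $B=Q^TG^{-1}A\,\mathrm{diag}(e^{u^k})$. All of this takes $O(m^2n)$ operations.

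For $B_h=B\,\mathrm{diag}(e^{h\chi^k/2})$, we have

$$
P=B_h^T(B_hB_h^T)^{-1}B_h,\qquad B_hB_h^T=e^hS+e^{-h}(I-S).
$$

The last matrix is tridiagonal and positive definite, so a system with it costs $O(m)$ operations. Applying $P$, recovering $\Delta y$, and computing the diagonal of $P$ each cost $O(mn)$. ∎

### 3.2. Polygons and polarized intervals

Adapting a notion of [9], call an interval $J$ *$R$-polarized* if, for every $i$, at least one of $\log x_i(t)$ and $\log s_i(t)$ has oscillation at most $R$ on $J$. By (4), there is then a vector $\chi\in\{\pm1\}^n$ with

$$
\big\|u(t')-u(t)-\tfrac{t'-t}2\chi\big\|_\infty\le R\qquad\text{for all }t,t'\in J. \tag{12}
$$

Let $T_R$ be the least number of $R$-polarized intervals that cover $[0,L]$. Cutting the curve $\log x(t)$ into pieces of length at most one in the maximum norm, and using Lemma 2.1, we get

$$
T_R\le1+\int_0^L\|x'(t)/x(t)\|_\infty\,dt\le2\sqrt n\,L. \tag{13}
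$$

**Lemma 3.3.** *If there is a $\gamma$-polygon with $T$ segments and $R\ge\log(4\gamma^{10})$, then $T_R\le T$.*

*Proof.* The images of the segments under $t(\cdot)$ are intervals that cover $[0,L]$. We show that each is polarized.

Parametrize a segment by $\lambda\in[0,1]$. By orthogonality, $g(\lambda)=\hat x^T\hat s/n$ is affine. Orient the segment so that $\nu=g(1)/g(0)\le1$. Fix $i$, and put

$$
\xi=\hat x_i(1)/\hat x_i(0),\qquad \zeta=\hat s_i(1)/\hat s_i(0).
$$

By symmetry we may assume $\xi\ge\zeta$. By (2), both $\hat x_i\hat s_i$ and $g$ are within a factor $\gamma^2$ of $\mu(t(\lambda))$. Dividing $\hat x_i\hat s_i/g$ by its value at $0$ gives

$$
\gamma^{-8}\le F(\lambda):=\frac{(1-\lambda+\lambda\xi)(1-\lambda+\lambda\zeta)}{1-\lambda+\lambda\nu}\le\gamma^8 .
$$

Since $F(\frac12)\ge\xi/4$, we have $\xi\le4\gamma^8$.

At $\lambda=1/(1+\xi)$ we have $\lambda\zeta\le\lambda\xi=1-\lambda$. Hence $F(\lambda)\le4(1-\lambda)\le4\xi$, and so $\xi\ge1/(4\gamma^8)$.

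The affine function $\hat x_i$ thus varies by a factor of at most $4\gamma^8$ on the segment. By (2), $x_i(t)$ varies by a factor of at most $4\gamma^{10}$ on its image. ∎

A weaker comparison holds for the curved steps of higher-order methods.

**Lemma 3.4.** *Let a curve made of $T$ polynomial arcs of degree at most $\ell\ge1$ satisfy (2), with $t(\lambda)$ continuous and nondecreasing from $0$ to $L$. If $R\ge\log(4\gamma^{10})$, then $T_R\le\lceil48\gamma^4\ell^3\rceil(T+L)$.*

*Proof.* Cut the curve into at most $T+L$ polynomial pieces, on each of which $t$ increases by at most one. Parametrize a piece affinely by $[0,1]$. The polynomial $f=\hat x_i\hat s_i$ has degree at most $2\ell$. It satisfies $\max f\le\Gamma\min f$ on $[0,1]$, where $\Gamma=3\gamma^4$.

Markov's inequality states that $\max|p'|\le2N^2\max|p|$ on $[0,1]$ for every polynomial $p$ of degree at most $N$. Hence $|f^{(j)}|\le(8\ell^2)^j\max f$ there. If $\lambda\in[0,1]$ and $\omega\in\mathbb C$ satisfy $|\omega-\lambda|\le1/(16\ell^2\Gamma)$, Taylor's formula gives

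$$
|f(\omega)-f(\lambda)|\le(e^{1/(2\Gamma)}-1)\max f<\min f .
$$

So every zero of $\hat x_i$ is farther than $1/(16\ell^2\Gamma)$ from $[0,1]$. Summing over the zeros yields $|\hat x_i'/\hat x_i|\le48\gamma^4\ell^3$.

Divide the piece into $\lceil48\gamma^4\ell^3\rceil$ equal parts. On the image of each part, every $\log x_i(t)$ has oscillation at most $1+2\log\gamma\le R$. ∎

### 3.3. Iteration bound of the algorithm

The next lemma shows that one step inside a polarized interval reveals its signs, and that the following step leaves it.

**Lemma 3.5.** *At most two iterations start in any $R$-polarized interval.*

*Proof.* Suppose that $t_k<t_{k+1}<t_{k+2}<L$ all lie in such an interval. Let $\chi$ be as in (12). From (9), (11) and (12),

$$
3R+\tfrac74\le E_k(h_k)\le\tfrac13+R+h_k .
$$

Hence $h_k/2>R+\frac23$. On the other hand, (9) and (12) give

$$
\big\|u^{k+1}-u^k-\tfrac{h_k}2\chi\big\|_\infty\le R+\tfrac23 .
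$$

It follows that $\chi^{k+1}=\chi$. But then $E_{k+1}(h_{k+1})\le R+\frac13$, which contradicts (11). ∎

It remains to define invariance. The *$N$-fold replication* of the problem has matrix $[A\ \cdots\ A]$, cost $(c,\dots,c)$ and the same $b$. A pair $(x,s)$ corresponds to $\big(\frac1N(x,\dots,x),(s,\dots,s)\big)$, and $\mu^0$ corresponds to $\mu^0/N$. In the spirit of [6], we call an algorithm *invariant* if corresponding inputs produce corresponding iterates.

**Theorem 3.6.** *Let $R\ge1$ and $L\ge1$, and assume (8). Algorithm 1 generates strictly feasible iterates and stops with $x^Ts<\epsilon$. It has the following properties.*

1. *It takes at most $2T_R$ iterations. Each uses one factorization as in Lemma 3.2 and $O_R(\log(2n)\log(2nL))$ Newton systems.*
2. *Suppose that $R=\log(4\gamma^{10})$ and that a $\gamma$-polygon with $T$ segments exists. Then the algorithm takes at most $2T$ iterations, and the total number of Newton systems is at most*
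$$
C_\gamma\,T\log^2\!\left(3+\frac{\sqrt n\,L}{T}\right),
$$
*where $C_\gamma$ is bounded by a fixed polynomial in $\gamma$.*
3. *On every problem, it solves $O_R(\sqrt n\,L)$ Newton systems in total.*
4. *It is invariant, and replication does not change the number of Newton systems.*

*Proof.* Lemmas 3.1, 3.2 and 3.5 give termination and item 1, since $H_k\le2L$. Lemma 2.4(3) gives strict feasibility. It also bounds the final gap by $\frac{25}{16}n\mu(L)<\epsilon$.

Let $K$ be the number of iterations. Since $\sum_{k=0}^{K-1}h_k=L$ and $h_{-1}=L$, we have $\sum_kH_k\le4L$. Summing (10) gives $\sum_k\delta_k\le2\delta_0+\sqrt nL\le2\sqrt nL$.

The function $\varphi(\xi)=\log^2(3+\xi)$ is positive, increasing and concave on $[0,\infty)$. By Lemma 3.1 and Jensen's inequality, the total number of Newton systems is

$$
O_R\Big(\sum_{k=0}^{K-1}\varphi(\delta_k+\sqrt nH_k)\Big)=O_R\big(K\varphi(6\sqrt nL/K)\big).
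$$

The last expression is nondecreasing in $K$, because $\varphi$ is concave and nonnegative. Substituting $K\le2T$, from Lemma 3.3, proves item 2. Substituting $K\le4\sqrt nL$, from (13), proves item 3.

For item 4, note that replication leaves $L$ unchanged. It repeats the entries of $u^k$ and of each guess, and shifts them by $-\frac12\log N$. The scaled vectors $\bar x$, $\bar s$ and $z^j$ are therefore simply repeated. The new projector consists of $N\times N$ blocks equal to $P/N$. Thus $\sigma$ is divided by $N$, Euclidean norms are multiplied by $\sqrt N$, and maximum norms are unchanged. The test (6), the classification of the calls, and the signs are unaffected. Induction over the calls completes the proof. ∎

**Remark 1.** By Lemma 3.4 and item 1, for fixed $\gamma$ the algorithm takes $O(\ell^3(T+L))$ iterations whenever $T$ arcs of degree $\ell$ follow the path as described in that lemma.

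**Remark 2.** One may replace $\sigma$ by $1$ in (6). The algorithm then uses $A$ only through the systems (1), and items 1–3 remain valid. Only the exact invariance is lost.

**Remark 3.** Items 3 and 4 alone could also be obtained by restarting a short-step method with increasing guesses of $n$. The main content of the theorem is item 2, and the fact that one algorithm has all four properties.

## 4. Test problems

We report no computations. Instead we analyze the family

$$
A=[I_m\ \ I_m],\qquad b=2\cdot\mathbf 1,\qquad c_i=c_0,\quad c_{m+i}=c_0+\kappa\quad(1\le i\le m),
$$

where $n=2m$ and $\kappa\ge0$. The variable-size examples of [1] correspond to $\kappa=1$, $0$ and $\frac12$. We use starting points that satisfy (8), rather than those listed there.

**Proposition 4.1.**

1. *On this family, Algorithm 1 takes at most four iterations, for every $m$ and every $L\ge1$.*
2. *Fix $\kappa>0$. Consider a polygon of strictly feasible pairs along which $\mu=x^Ts/n$ passes from $1$ to $\frac12$. If it stays in the neighborhood $\|v-\mathbf 1\|\le\frac14$, then it has $\Omega(n^{1/4})$ segments.*

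*Proof.* On the central path all blocks coincide. Write one block as $(x_1,x_2,s_1,s_2)$, with $x_1+x_2=2$ and $s_2=s_1+\kappa$.

(1) We have $x_2\le1\le x_1\le2$, and therefore $s_1\le\mu$. If $\mu\ge\kappa$, then $s_2\le2\mu$, so $x_2\in[\frac12,1]$. If $\mu\le\kappa$, then $s_2\in[\kappa,2\kappa]$. Both ranges of $\mu$ are thus polarized, and $T_R\le2$.

(2) Take the part of a segment on which $\mu\in[\frac12,1]$, and denote its increments by $\Delta x$, $\Delta s$ and $\Delta\mu$. Along this part, $xs-\mu\mathbf 1$ is a quadratic function of $\lambda\in[0,1]$. Its leading coefficient is $\Delta x\Delta s$, and its norm is at most $1$. The second difference at $0,\frac12,1$ gives $\|\Delta x\Delta s\|\le8$.

By Lemma 2.2, both endpoints are within Euclidean distance $O(1)$ of their centers. So in at least half of the blocks, all endpoint errors are $O(m^{-1/2})$.

The relations $\kappa=\mu\big(\frac1{2-x_1}-\frac1{x_1}\big)$ and $s_1=\mu/x_1$ show that $dx_1/d\mu<0<ds_1/d\mu$ on $[\frac12,1]$. Hence, for constants $c_1,c_2>0$ that depend only on $\kappa$,

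$$
\sqrt{m/2}\;\big(\max\{0,\ c_1|\Delta\mu|-c_2m^{-1/2}\}\big)^2\le8 .
$$

Thus $|\Delta\mu|=O(m^{-1/4})$ on every segment, and the claim follows. ∎

The order $n^{1/4}$ agrees with the way the curvature integral of [7] scales under copying. On these problems, Algorithm 1 solves $O_R(\log(2n)\log(2nL))$ Newton systems in total. For $\kappa>0$, even the best polygon in the Euclidean neighborhood needs polynomially many segments.

## 5. Conclusions and remarks

We have given an invariant primal-dual algorithm with no parameter tuned to the dimension. From a well-centered start it keeps the bound $O(\sqrt n\,L)$ on the number of Newton systems. For fixed $\gamma$, it takes at most twice as many iterations as any $\gamma$-polygon has segments, and solves polylogarithmically many Newton systems in each.

The algorithm is not a kernel method in the strict sense of [1], since the trial points inside the centering procedure need not be positive. Its constants are large and have not been optimized, so we make no claim about practical efficiency.

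Removing the dependence on $\gamma$ would have strong consequences. Orthogonality gives

$$
\sum_i\left(\frac{x_i(t')}{x_i(t)}+\frac{s_i(t')}{s_i(t)}\right)=n\left(1+\frac{\mu(t')}{\mu(t)}\right).
$$

So the chords joining the centers at successive halvings of $\mu$ always form a $3n$-polygon with $O(L)$ segments. A version of Theorem 3.6 with $C_\gamma=O(\gamma^\beta)$ and $\beta<\frac12$ would therefore improve the order $\sqrt n$ for all linear programs. The best exponent of $\gamma$, and the extension of Theorem 3.6 to semidefinite optimization, are left open.
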